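# Data Requirement for Species Tree Inference from Concatenated Loci: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasarathy, Nowak and Roch proved that Jukes–Cantor distances computed from concatenated genes recover a species tree under the multispecies coalescent. No molecular clock is needed, and order $f^{-2}$ genes of any length suffice, where $f$ is the shortest branch length. We give a short proof of this theorem. A single exponential waiting time, used at every vertex of the species tree, turns the limiting distance into a telescoping sum of positive edge weights. The proof involves no conditioning on coalescence events and no case analysis of quartet shapes. It also gives the sharp four-point gap and a smaller bound on the number of genes.

## 1 Introduction

The genes of a set of species need not share one genealogy. Lineages that fail to merge in one ancestral population can merge later in an order that contradicts the species tree [1]. This effect, called incomplete lineage sorting, is described by the multispecies coalescent [2]. The genealogies themselves are hidden: one observes $m$ genes, each a sequence of $k$ sites, and asks how large $m$ and $k$ must be for the species tree to be recovered.

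Dasarathy, Nowak and Roch [3] analyzed a method they called METAL. It concatenates the genes, computes Jukes–Cantor distances, and builds a tree from them. They showed that the limiting distances are additive on the species tree even without a molecular clock, and deduced that $m=O(f^{-2})$ and $k\ge1$ suffice. Their proof of additivity treats the two rooted quartet shapes separately. In each it conditions on whether lineages merge in given branches, applies memorylessness, and bounds a ratio of four Laplace transforms. Their sampling bound conditions on the gene trees and controls two layers of noise in turn.

Allman, Long and Rhodes [4] extended consistency to the log-det distance and to richer substitution models. Their Lemmas 5–7 show that expected similarity decreases when coalescence is delayed, by an integration by parts and a limit of large population sizes. This qualitative monotonicity is the closest relative we know of the inequality used below. Reshef et al. [5], working with a common substitution rate, show through rank-one and quartet conditions that expected similarities factor over the edges of the species tree. The trade-off between $m$ and $k$ is studied in [6], [7].

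We simplify both halves of the argument in [3].

First, two lineages that meet at a vertex $v$ coalesce after an exponential time $T$ whose law does not depend on $v$. We use *the same $T$ at every vertex*. Moving $v$ up one branch then slides the coalescence point up by exactly the length of that branch. This one observation bounds every edge weight of the limiting metric from below, and the four-point condition follows.

Second, we treat each gene as one bounded observation, so that a single application of Hoeffding's inequality handles both sources of noise.

The theorems, apart from their constants, are due to [3]. So are the pairwise description (1) and the bound (2), both rederived below. Writing a tree metric in terms of heights of common ancestors is the classical idea behind the Farris transform [8], and coupling through a shared exponential variable is a standard device. What we add is the use of this coupling to compare adjacent vertices. The only outside results needed are Hoeffding's inequality and, for Neighbor Joining, Atteson's theorem.

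## 2 Preliminaries and Notation

The model is that of [3].

### 2.1 The Species Tree

Let $S$ be a rooted binary tree whose leaf set $L$ has size $n$. Each branch $e$ is a population, with a length $\tau_e>0$ in coalescent units (generations divided by population size) and a mutation rate $\mu_e>0$ per coalescent unit. The root population is a branch of infinite length above the root.

Let $f$ be the smallest branch length. Let $\mu_L$ and $\mu_U$ be the smallest and largest mutation rates, the root population included. For distinct leaves $A,B$, write $A\vee B$ for their most recent common ancestor and $\tau_{AB}$ for the length of the path between them. Put $\Delta=\max_{A,B}\tau_{AB}$.

We regard branches as intervals, and write $v^t$ for the point $t\geq 0$ coalescent units above a vertex $v$. The *height* $h$ is the continuous function on $S$ that vanishes at the root and increases at rate $\mu_e$ as one moves up through $e$. Thus a lineage running from a point $x$ up to a point $y$ has mutation-weighted length $h(y)-h(x)$.

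### 2.2 Gene Trees under the Multispecies Coalescent

To draw a gene tree, start one lineage at each leaf and move upward, letting every pair of lineages in a common population merge at rate 1. Let $\delta_{AB}$ be the mutation-weighted distance between $A$ and $B$ in the resulting tree.

The lineages of $A$ and $B$ are in different populations below $v=A\vee B$ and in the same population from $v$ onward. There they merge at rate 1, whatever other lineages they have absorbed. Their coalescence point therefore has the law of $v^T$, where $T\sim\mathrm{Exp}(1)$, and

$$
\delta_{AB}\overset{d}{=}2h(v^T)-h(A)-h(B),\qquad v=A\vee B. \tag{1}
$$

### 2.3 The Observations and the Inference Problem

The data consist of $m$ independent genes. For each one a gene tree is drawn, and $k$ sites evolve on it under the Jukes–Cantor model. Given the gene tree, a site differs between $A$ and $B$ with probability $\frac34(1-e^{-4\delta_{AB}/3})$. The task is to recover the topology of $S$.

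Let $\widehat p_{AB}$ be the fraction of all $mk$ sites at which $A$ and $B$ differ, and set

$$
\widehat\theta_{AB}=1-\tfrac43\widehat p_{AB},\qquad 
\theta_{AB}=\mathbb E\,\widehat\theta_{AB}=\mathbb E\,e^{-4\delta_{AB}/3}.
$$

The right side of (1) is at most $\mu_U(\Delta+2T)$, and $\mathbb E e^{-aT}=1/(1+a)$ for $a\ge 0$. Hence

$$
\theta_{AB}\ \ge\ \theta_0:=\frac{3e^{-4\mu_U\Delta/3}}{8\mu_U+3}. \tag{2}
$$

Hoeffding's inequality [9] states that an average of $m$ independent variables, each confined to an interval of length $\ell$, differs from its mean by $s$ or more with probability at most $2e^{-2ms^2/\ell^2}$. Whatever the value of $k$, the statistic $\widehat\theta_{AB}$ is an average of $m$ independent variables in $[-\frac13,1]$, one for each gene. A union bound over pairs of leaves gives

$$
\mathbb P\Big[\max_{A\ne B}\big|\widehat\theta_{AB}-\theta_{AB}\big|\ge s\Big]\le n(n-1)\,e^{-9ms^2/8}. \tag{3}
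$$

## 3 Main Results

Theorems 1–4 imply the theorems with the same numbers in [3]. The principal ones are Theorems 3 and 4, whose proofs do not use the first two. Throughout, $0<\epsilon<1$.

### 3.1 With a Molecular Clock

Under a molecular clock, every $\mu_e$ equals a common value $\mu$ and all leaves are equally far from the root. The uncorrected distances then already identify the rooted tree.

**Theorem 1.** *Under a molecular clock, $\{\mathbb E\widehat p_{AB}\}$ is an ultrametric with respect to $S$. For every triple with topology $((A,B),C)$,*

$$
\mathbb E\widehat p_{AC}=\mathbb E\widehat p_{BC}>\mathbb E\widehat p_{AB}+\frac{6\mu e^{-4\mu\tau_{AC}/3}}{8\mu+3}\,f .
$$

The algorithm UPGMA starts from singletons and repeatedly merges the two clusters whose average dissimilarity is smallest.

**Theorem 2.** *Under a molecular clock, UPGMA applied to $\{\widehat p_{AB}\}$ returns $S$ with probability at least $1-\epsilon$, provided that $k\ge1$ and*

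$$
m\ge\frac{e^{8\mu\Delta/3}(8\mu+3)^2}{18\mu^2f^2}\,\log\frac{n(n-1)}{\epsilon}.
$$

The proofs are in Appendices A and B. The gap in Theorem 1 is twice that of [3]. Theorem 2 has $\frac1{18}$ in place of $\frac{16}9$, and $n(n-1)$ in place of $8\binom n3$, which is larger for $n\ge3$.

### 3.2 Without a Molecular Clock

Now let the branch lengths and mutation rates be arbitrary. Define the corrected distance and its limiting value by

$$
\widehat d_{AB}=-\tfrac34\log\widehat\theta_{AB},\qquad 
d_{AB}=-\tfrac34\log\theta_{AB}=-\tfrac34\log\big(1-\tfrac43\mathbb E\widehat p_{AB}\big).
$$

**Theorem 3.** *There are edge weights $w_e\ge\mu_L\tau_e$ such that each $d_{AB}$ is the total weight of the path from $A$ to $B$ in $S$. In particular, if four leaves have topology $((A,B),(C,D))$ or $(((A,B),C),D)$, then*

$$
d_{AC}+d_{BD}=d_{AD}+d_{BC}\ \ge\ d_{AB}+d_{CD}+2\mu_Lf. \tag{4}
$$

The proof is in Appendix C. The gap obtained in [3] is

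$$
\alpha_{\rm add}=\tfrac34\log\big(1+\tfrac83\mu_L(1-e^{-f})\big)\le2\mu_L(1-e^{-f})<2\mu_Lf,
$$

so (4) implies the strict inequality stated there.

The *four-point test* on four leaves selects, among their three pairings, the one whose two distances have the smallest sum. Call an algorithm *quartet-based* if it returns the unrooted tree whenever all these tests agree with that tree. METAL applies a quartet-based algorithm, or Neighbor Joining [10], to $\{\widehat d_{AB}\}$.

Correct four-point tests alone do not guarantee that Neighbor Joining succeeds [11, Example 11]. For that algorithm we use Atteson's theorem [12] (see also [11, Corollary 20]): *if a metric is additive on an unrooted binary tree with all edge weights at least $w>0$, and every input distance differs from it by less than $w/2$, then Neighbor Joining returns that tree.*

**Theorem 4.** *Let $n\ge4$. METAL returns the unrooted topology of $S$ with probability at least $1-\epsilon$, provided that $k\ge1$ and*

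$$
m\ge\frac8{81}\,e^{8\mu_U\Delta/3}(8\mu_U+3)^2\Big(1+\frac3{2\mu_Lf}\Big)^2\log\frac{n(n-1)}\epsilon. \tag{5}
$$

*As $f\to0$ with the other parameters fixed, the right side is asymptotic to*

$$
\frac{2e^{8\mu_U\Delta/3}(8\mu_U+3)^2}{9\mu_L^2}\,\log\Big(\frac{n(n-1)}\epsilon\Big)\,f^{-2}.
$$

The proof is in Appendix D. For comparison, the requirement in [3] can be written as

$$
m\ge\frac{32}{81}\,e^{8\mu_U\Delta/3}(8\mu_U+3)^2\Big(1+\frac3{\alpha_{\rm add}}\Big)^2\log\frac{16\binom n4}\epsilon .
$$

Since $\alpha_{\rm add}<2\mu_Lf$, and $n(n-1)\le16\binom n4$ for $n\ge4$, the threshold in (5) is at most a quarter of this one. For $n\le3$ there is only one unrooted topology.

## 4 Discussion

The gap in (4) cannot be improved. If all mutation rates equal $\mu$, the weights constructed in Appendix C satisfy $w_e=\mu\tau_e$ on every edge joining two internal vertices. Equality then holds in (4) for the tree $(((A,B),C),D)$ when the branch above $A\vee B$ is the shortest.

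The proof also explains why concatenation works for distances. It uses only two properties of the summary $X\mapsto-\frac34\log\mathbb E e^{-4X/3}$: it is monotone, and it commutes with adding constants. The mean and every quantile share these properties. So Theorem 3 holds, with the same proof, when $d_{AB}$ is replaced by the mean or by a fixed quantile of $\delta_{AB}$. The advantage of the exponential summary is that a single site gives an unbiased estimate of $\theta_{AB}$, which is why $k=1$ is enough.

As in [3], the rate $\mu_e$ must be the same for all genes, so that one height function serves them all. Our bound does not improve as $k$ grows. Methods that do gain from longer genes are given in [6], [7].

## Appendix A: Proof of Theorem 1

With a common rate, (1) reads $\delta_{AB}\overset d=\mu(\tau_{AB}+2T)$. Hence $\theta_{AB}=3e^{-4\mu\tau_{AB}/3}/(8\mu+3)$.

For a triple $((A,B),C)$ the clock gives $\tau_{AC}=\tau_{BC}\ge\tau_{AB}+2f$. Therefore $\theta_{AC}=\theta_{BC}$, and

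$$
\mathbb E\widehat p_{AC}-\mathbb E\widehat p_{AB}=\tfrac34(\theta_{AB}-\theta_{AC})\ge\tfrac34\theta_{AC}\big(e^{8\mu f/3}-1\big)>2\mu f\,\theta_{AC}.
$$

The last expression is the stated gap. ∎

## Appendix B: Proof of Theorem 2

Take $s=\frac43\mu f\theta_0$ in (3). With probability at least $1-\epsilon$, every $\widehat p_{AB}$ differs from its mean by less than $\mu f\theta_0$. The gap in Theorem 1 is at least $2\mu f\theta_0$. So on this event $\widehat p_{AB}<\widehat p_{AC}$ for every triple $((A,B),C)$.

Suppose that the current clusters of UPGMA are clades of $S$, as they are initially, and let $U,W$ be two of them that are not siblings. One of them, say $U$, has its parent strictly below the most recent common ancestor of $U\cup W$. Choose another current cluster $U'$ below that parent. Every triple with $A\in U$, $B\in U'$ and $C\in W$ has topology $((A,B),C)$. Averaging $\widehat p_{AB}<\widehat p_{AC}$ shows that $U$ is strictly closer to $U'$ than to $W$. Thus UPGMA merges only sibling clades, and by induction it returns $S$. ∎

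## Appendix C: Proof of Theorem 3

The quantity $d_{AB}$ depends only on the law of $\delta_{AB}$, so we may use one variable $T\sim\mathrm{Exp}(1)$ in (1) for all pairs. Define

$$
H(v)=-\tfrac38\log\mathbb E\,e^{-\frac83h(v^T)}\quad\text{for internal vertices }v,\qquad H(A)=h(A)\quad\text{for leaves }A .
$$

By (1),

$$
d_{AB}=2H(A\vee B)-H(A)-H(B).
$$

For the edge $e$ joining a vertex $u$ to its parent $v$, set $w_e=H(v)-H(u)$. These weights telescope along the paths from $A$ and from $B$ up to $A\vee B$, so their sum along the path from $A$ to $B$ is $d_{AB}$.

The point $v^T=u^{T+\tau_e}$ lies exactly $\tau_e$ coalescent units above $u^T$, and $h$ increases at rate at least $\mu_L$. Hence, for every value of $T$,

$$
h(v^T)\ \ge\ h(u^T)+\mu_L\tau_e\ \ge\ h(u)+\mu_L\tau_e .
$$

Apply the map $X\mapsto-\frac38\log\mathbb Ee^{-8X/3}$, which is monotone and commutes with adding constants. The middle expression gives $H(v)\ge H(u)+\mu_L\tau_e$ when $u$ is internal, and the last one gives the same when $u$ is a leaf. Thus $w_e\ge\mu_L\tau_e$.

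For four leaves as in the statement, the paths from $A$ to $B$ and from $C$ to $D$ are disjoint and are joined by a path $P$ with at least one edge. Both $d_{AC}+d_{BD}$ and $d_{AD}+d_{BC}$ equal $d_{AB}+d_{CD}+2\sum_{e\in P}w_e$, which gives (4). ∎

## Appendix D: Proof of Theorem 4

Put $\eta=\big(1+\frac3{2\mu_Lf}\big)^{-1}$ and take $s=\eta\theta_0$ in (3). Condition (5) says exactly that the right side of (3) is at most $\epsilon$. By (2), with probability at least $1-\epsilon$ all pairs therefore satisfy $|\widehat\theta_{AB}/\theta_{AB}-1|<\eta$.

On this event every $\widehat\theta_{AB}$ is positive. Since the derivative of $\log$ is at most $1/(1-\eta)$ on $[1-\eta,\infty)$,

$$
\big|\widehat d_{AB}-d_{AB}\big|=\frac34\left|\log\frac{\widehat\theta_{AB}}{\theta_{AB}}\right|<\frac34\cdot\frac\eta{1-\eta}=\frac{\mu_Lf}2 .
$$

Four such errors add up to less than the gap in (4). So every four-point test is correct, and every quartet-based algorithm succeeds.

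By Theorem 3 every edge weight is at least $\mu_Lf$, and this remains true when the root is suppressed. Atteson's theorem then shows that Neighbor Joining succeeds as well. The asymptotic form is immediate from (5). ∎
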